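# A Short Analysis of the Midpoint Recurrence Method for Simple Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Wen's error bound for the midpoint discretization of simple continuous linear programs. The assumptions are his: β > 0, γ ≥ 0, Lipschitz data and a positive right-hand side. The proof applies weak duality to explicit feasible functions built from one recurrence. It improves the bound max{αₙ, θₙ} to (αₙ + θₙ)/2, and it gives convergence and the absence of a duality gap when the data are only continuous. Wen's accompanying theorem on feasible approximate solutions is false as printed. For Lipschitz data we prove it under corrected hypotheses, and we construct solutions that are feasible on every mesh.

**Keyword**—Continuous linear program; Recurrence method; Weak duality; Error bound

## 1. INTRODUCTION

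Fix $T>0$, constants $\beta,\gamma$ and functions $f,g$ on $[0,T]$. The subject of this paper is the simple continuous linear program

$$
(SP):\quad \text{maximize } \int_0^T f(t)x(t)\,dt\quad\text{subject to}\quad (Ax)(t):=\beta x(t)-\gamma\int_0^t x(s)\,ds\le g(t),
$$

together with its dual

$$
(DSP):\quad \text{minimize } \int_0^T g(t)w(t)\,dt\quad\text{subject to}\quad (A^*w)(t):=\beta w(t)-\gamma\int_t^T w(s)\,ds\ge f(t).
$$

The constraints hold for all $t\in[0,T]$, and the variables are nonnegative, bounded and measurable.

Such problems go back to [Bellman (1957)]. Their duality theory, developed in [Tyndall (1965), Levinson (1966), Wu (2014)], proceeds by discretization and weak compactness. On the computational side, [Wen et al. (2009)] solved a discretization of $(SP)$ by a recurrence, using the minima of $f$ and $g$ on each subinterval; see also [Wen et al. (2010)]. Then [Wen (2009)] replaced the minima by midpoint values and bounded the resulting error. His proof compares the two discretizations, and it imports strong duality and an error estimate for the first one from the earlier paper.

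We work with the midpoint recurrence alone and import no result. It produces a primal and a dual feasible function with nearly equal objective values (Lemma 3). Theorems 1–3 below contain the theorems with the same numbers in [Wen (2009)], under the same assumptions and with the printed constants. Theorem 3 is the main error bound. Wen's Theorem 4 cannot be proved as stated, because its approximate solution may be infeasible. Our Theorem 4 corrects it.

Several ingredients are borrowed. The recurrence, and the recovery of a primal solution by complementary slackness, come from [Wen et al. (2009), Wen (2009)]. The fact that one choice of activities serves every nonnegative right-hand side is familiar from Leontief substitution models [Dantzig (1955)]. The exponential dual function is classical; see [Wu (2014), Proposition 3.4]. Adding it to a step function to restore dual feasibility is, as we recall it, the device behind the error bounds of Wen and his coauthors. We add two steps. First, we run the primal recursion with the undiscretized right-hand side, which makes the second discretization unnecessary. Second, we tilt the dual step function within each subinterval, which gives the printed constants.

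Section 2 constructs the feasible functions. Section 3 derives the theorems and ends with examples.

We write $F(P)$ for the feasible set of a problem $(P)$ and $V(P)$ for its optimal value. Also $a^+=\max\{a,0\}$ and $\langle x,w\rangle=\int_0^T xw$. Integrals without limits are over $[0,T]$.

## 2. PRELIMINARY RESULTS

The following assumption is in force throughout.

**Assumption 1.** $\beta>0$ and $\gamma\ge0$. The functions $f$ and $g$ are continuous, and $g>0$ on $[0,T]$.

For $n\in\mathbb N$ put

$$
N=2^n,\qquad h=\frac TN,\qquad k=\frac\gamma\beta,\qquad q=1+kh,\qquad Q=q^N\le e^{kT}.
$$

Let $I_i=[(i-1)h,ih)$ for $1\le i\le N$, with $T$ added to $I_N$, and let $m_i$ be the midpoint of $I_i$. A *step function* is a function that is constant on each $I_i$. Let $f_n,g_n$ be the step functions with values $f(m_i),g(m_i)$. For $t\in I_i$ define

$$
(A_nx)(t)=\beta x(t)-\gamma\int_0^{(i-1)h}x,\qquad (A_n^*w)(t)=\beta w(t)-\gamma\int_{ih}^T w .
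$$

Wen's finite programs are the following problems in nonnegative step functions:

$$
(\tilde P_n):\ \text{maximize }\langle f_n,x\rangle\ \text{ subject to }A_nx\le g_n,
$$
$$
(\tilde D_n):\ \text{minimize }\langle g_n,w\rangle\ \text{ subject to }A_n^*w\ge f_n .
$$

(We correct three evident misprints in [Wen (2009)]. The dual integrand is $w$, the matrices have $\beta$ on the diagonal, and the primal recursion uses the midpoint values of $g$.) Finally, set

$$
L=\max f^+,\qquad \varepsilon=\sup|f-f_n|,\qquad \lambda=khLQ,\qquad \varphi(t)=\frac{e^{k(T-t)}}\beta,\qquad G=\langle g,\varphi\rangle ,
$$

and $\sigma=\frac h\beta\sum_{j=0}^{N-1}q^j$. Thus $\sigma\le TQ/\beta$, and $\sigma=(Q-1)/\gamma$ when $\gamma>0$.

**Lemma 1.** (Weak duality) *We have $V(SP)\le V(DSP)$ and $V(\tilde P_n)\le V(\tilde D_n)$. Moreover $A^*\varphi=1$, and $\int x\le G$ for all $x\in F(SP)$.*

**Proof.** Fubini's theorem gives $\langle Ax,w\rangle=\langle x,A^*w\rangle$ and $\langle A_nx,w\rangle=\langle x,A_n^*w\rangle$ for all bounded measurable $x,w$. For a feasible pair, therefore, $\langle f,x\rangle\le\langle A^*w,x\rangle=\langle w,Ax\rangle\le\langle w,g\rangle$. The finite programs are treated in the same way. Integration gives $A^*\varphi=1$, and so $\int x=\langle Ax,\varphi\rangle\le G$. ∎

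Let $\tilde w$ be the step function whose values are given by Wen's recurrence

$$
\beta w_i=\Big(f(m_i)+\gamma h\sum_{l>i}w_l\Big)^+,\qquad i=N,N-1,\dots,1. \tag{1}
$$

For any bounded measurable $u\ge0$, define $x_u$ successively on $I_1,\dots,I_N$ by

$$
\beta x_u(t)=\begin{cases}u(t)+\gamma\displaystyle\int_0^{(i-1)h}x_u, & w_i>0,\\[2mm] 0, & w_i=0,\end{cases}\qquad t\in I_i. \tag{2}
$$

**Lemma 2.** *We have $\tilde w\ge0$, $A_n^*\tilde w\ge f_n$, $x_u\ge0$, $Ax_u\le A_nx_u\le u$, and*

$$
\langle f_n,x_u\rangle=\langle u,\tilde w\rangle. \tag{3}
$$

*Furthermore,*

$$
w_i\le\frac L\beta q^{N-i},\qquad \int\tilde w\le L\sigma,\qquad \gamma hq\,w_i\le\lambda. \tag{4}
$$

**Proof.** The first four assertions are immediate from (1) and (2). Where $\tilde w>0$, we have $A_n^*\tilde w=f_n$ and $A_nx_u=u$. Elsewhere $x_u=\tilde w=0$. Hence

$$
\langle f_n,x_u\rangle=\langle A_n^*\tilde w,x_u\rangle=\langle\tilde w,A_nx_u\rangle=\langle\tilde w,u\rangle .
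$$

Put $s_i=L+\gamma h\sum_{l>i}w_l$. Then $\beta w_i\le s_i$, $s_N=L$, and $s_{i-1}=s_i+\gamma hw_i\le qs_i$. This proves the first bound in (4), and the other two follow from it. ∎

**Lemma 3.** *If $u$ is measurable and $0\le u\le g$, then $x_u\in F(SP)$ and*

$$
\langle u,\tilde w\rangle-\varepsilon G\ \le\ \langle f,x_u\rangle\ \le\ V(SP)\ \le\ V(DSP)\ \le\ \langle g,\tilde w\rangle+(\varepsilon+\lambda)G. \tag{5}
$$

**Proof.** Feasibility follows from $Ax_u\le u\le g$. The first inequality follows from (3) and $\int x_u\le G$. For $t\in I_i$ we have

$$
(A^*\tilde w)(t)=(A_n^*\tilde w)(t)-\gamma w_i(ih-t)\ge f(t)-\varepsilon-\gamma w_i(ih-t). \tag{6}
$$

By (4), the right side is at least $f(t)-\varepsilon-\lambda$. Since $A^*\varphi=1$, the function $\tilde w+(\varepsilon+\lambda)\varphi$ belongs to $F(DSP)$. This gives the last inequality. ∎

## 3. CONVERGENCE AND ERROR BOUNDS FOR THE MIDPOINT METHOD

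Write $\tilde x=x_{g_n}$ and $V_n=\langle g_n,\tilde w\rangle$.

**Theorem 1.** *Under Assumption 1, $\tilde x$ is optimal for $(\tilde P_n)$, $\tilde w$ is optimal for $(\tilde D_n)$ and satisfies (4), and $V(\tilde P_n)=V(\tilde D_n)=V_n$.*

**Proof.** By Lemma 2, both step functions are feasible and their objective values agree. Apply Lemma 1. ∎

**Theorem 2.** *Under Assumption 1, $\lim_{n\to\infty}V_n=V(SP)=V(DSP)$.*

**Proof.** By (5) with $u=g$ and by (4), both optimal values lie within

$$
(\varepsilon+\lambda)G+L\sigma\sup|g-g_n|
$$

of $V_n$. This quantity tends to $0$, because $f$ and $g$ are uniformly continuous and $Q\le e^{kT}$. ∎

The explicit bounds require more regularity.

**Assumption 2.** $f$ and $g$ are Lipschitz, with constants $\bar L$ and $\bar M$ respectively.

With $M=\max g$ and $\rho=\max\{\gamma/\beta,1/\beta\}$, Wen's constants are

$$
\alpha_n=\frac h2\Big(\frac{\bar LM(Q-1)}\beta+L\bar M\sigma\Big),
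$$

$$
\theta_n=h^2L\bar MQ\,\big(N+e^{\rho T}+1\big)+h\Big(\bar L+\frac{LQ}\beta\Big)\int_0^T\rho e^{\rho(T-t)}g(t)\,dt .
$$

Writing $\sigma$ for $(Q-1)/\gamma$ makes $\alpha_n$ meaningful also at $\gamma=0$.

Put $\eta=\frac14h\bar M\int\tilde w$. Since $\int_{I_i}|t-m_i|\,dt=h^2/4$, the bounds (4) give

$$
\langle|g-g_n|,\tilde w\rangle\le\eta,\qquad \eta\le\frac{\alpha_n}2,\qquad \eta\le\frac{hTL\bar MQ}{4\beta}. \tag{7}
$$

Since $2\varepsilon\le h\bar L$, and since $k$ and $1/\beta$ are at most $\rho$, we also have

$$
hTL\bar MQ+(2\varepsilon+\lambda)G\le\theta_n. \tag{8}
$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $n$,*

$$
|V(\tilde D_n)-V(DSP)|\le\frac{\alpha_n+\theta_n}2\le\max\{\alpha_n,\theta_n\}.
$$

**Proof.** Taking $u=g$ in (5) and using (7) and (8), we get $V(DSP)\ge V_n-\eta-\theta_n/2$.

For the upper bound we halve the term $\lambda$ in (5) by tilting $\tilde w$. Define

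$$
v(t)=\frac kq\,w_i\,(m_i-t),\qquad t\in I_i .
$$

Since $kh<q$, we have $\tilde w+v\ge0$. On each $I_i$ the function $v$ is nonincreasing and has mean zero. Hence $\int_t^Tv\le0$, and so $A^*v\ge\beta v$.

Let $t\in I_i$ and $s=ih-t\in[0,h]$. Then $m_i-t=s-h/2$. Since $q\ge1$ and $q+1/q\ge2$,

$$
s-\frac{s-h/2}q\le h\Big(1-\frac1{2q}\Big)\le\frac{hq}2 .
$$

Together with (6) and (4), this gives $A^*(\tilde w+v)\ge f-\varepsilon-\lambda/2$. Therefore

$$
\tilde w+v+(\varepsilon+\lambda/2)\varphi\in F(DSP).
$$

As $v$ is odd about $m_i$, it is orthogonal on $I_i$ both to constants and to $|t-m_i|$. Thus $\langle g_n,\tilde w+v\rangle=V_n$, and

$$
\langle g-g_n,\tilde w+v\rangle\le\bar M\sum_i\int_{I_i}|t-m_i|\,\big(w_i+v(t)\big)\,dt=\eta .
$$

By (8), it follows that $V(DSP)\le V_n+\eta+\theta_n/2$. Since $\eta\le\alpha_n/2$, the theorem follows. ∎

We turn to feasible approximate solutions. Let $\delta=h\bar M/2$, so that $|g-g_n|\le\delta$, and let $E=\{t:\tilde x(t)\le\delta e^T\}$. Wen's candidate is

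$$
\hat x(t)=\tilde x(t)+\delta e^T\mathbf 1_E(t)-\delta e^t .
$$

His Theorem 4 asserts that $\hat x$ is feasible whenever $2^n\ge\beta Te^T\bar M/M$, with objective value within $\max\{\alpha_n,\theta_n\}+\gamma_n$ of $V(SP)$. In our notation his constant is

$$
\gamma_n=\frac{h\bar L}2\int\tilde x+\delta e^T\int|f_n|+\frac{h\bar L\delta}2(e^T-1)+\delta\,\Big|\int f_n(t)e^t\,dt\Big| .
$$

Examples 1 and 2 below disprove the feasibility assertion. Part (i) of the next theorem achieves a bound no larger than his with a different function and no restriction on $n$. Part (iii) retains his function under corrected hypotheses.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(i) For every $n$, we have $x_g\in F(SP)$ and $0\le V(SP)-\langle f,x_g\rangle\le\theta_n$.*

*(ii) For every $n$, the step function $x_u$ with $u=(g_n-\delta)^+$ belongs to $F(SP)$, and $0\le V(SP)-\langle f,x_u\rangle\le\theta_n+\frac32\alpha_n$. If $\beta\ge\frac34$, the term $\frac32\alpha_n$ can be omitted.*

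*(iii) Suppose that*

$$
2^n\ge\frac{\beta Te^T\bar M}{\min g}\qquad\text{and}\qquad \beta e^t-\gamma(e^t-1)\ge1\ \text{ on }[0,T]. \tag{9}
$$

*(The second condition holds, for instance, when $\beta=\gamma=1$.) Then $\hat x\in F(SP)$ and $0\le V(SP)-\langle f,\hat x\rangle\le\theta_n+\gamma_n$.*

**Proof.** In both (i) and (ii) we have $0\le u\le g$. Lemma 3 gives feasibility and

$$
0\le V(SP)-\langle f,x_u\rangle\le(2\varepsilon+\lambda)G+\langle g-u,\tilde w\rangle .
$$

The last term vanishes in (i). In (ii) it is at most $\langle|g-g_n|+\delta,\tilde w\rangle\le3\eta$. Both parts now follow from (7) and (8).

For (iii), the conditions (9) say that $2\beta\delta e^T\le\min g$ and $A(e^t)\ge1$. Put $y=\tilde x+\delta e^T\mathbf 1_E$. Then $y\ge\delta e^T$, so $\hat x\ge0$. Off $E$ we have $Ay\le A\tilde x\le g_n$. On $E$ we have $Ay\le\beta y\le2\beta\delta e^T\le g_n$. Hence $A\hat x\le g_n-\delta\le g$.

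Setting $t=0$ in (9) shows that $\beta\ge1$. So (5), (7) and (8) give

$$
V(SP)\le V_n+\theta_n-\varepsilon G .
$$

The function $d=\hat x-\tilde x$ satisfies $|d|\le\delta e^T$, so $\int|d|\le T\min g/\beta\le G$. Therefore

$$
V_n-\langle f,\hat x\rangle=\langle f_n-f,\tilde x\rangle-\langle f_n,d\rangle+\langle f_n-f,d\rangle\le\gamma_n+\varepsilon G ,
$$

where the first two terms are bounded by the first, second and fourth terms of $\gamma_n$. Adding the last two displayed inequalities completes the proof. ∎

**Remarks:**

(1) Both $\alpha_n$ and $\theta_n$ are $O(2^{-n})$. An estimate of this order already follows from (5). The tilt $v$ serves only to obtain the stated constants.

(2) Computing $x_g$ requires the integrals of $g$ over the subintervals. The solution in (ii) requires only $\bar M$ and the midpoint values, and it takes $O(2^n)$ arithmetic operations.

**Numerical Examples:**

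The first two examples show that neither correction in (9) can be dropped. The third shows that Theorem 3 is sharp.

**Example 1:** Take $T=\beta=\gamma=1$, $f\equiv-1$, $g(t)=t+0.01$, $\bar M=1$ and $n=2$. Wen's condition $4\ge e/1.01$ holds, as does the second condition in (9). Here $\tilde x=0$ and $\hat x(t)=(e-e^t)/8$. Thus $(A\hat x)(0)>0.2>g(0)$, and the constraint fails on an interval.

**Example 2:** Take $T=\beta=1$, $\gamma=2$, $f\equiv1$, $g(t)=1+t$, $\bar M=1$ and any $n\ge2$. Wen's condition and the first condition in (9) both hold. All $w_i$ are positive and $\tilde x\ge1$, so $E$ is empty. At the grid point $t=3/4$ we have $A\tilde x=g_n=g+\delta$. Since $A(e^t)=2-e^t$,

$$
(A\hat x-g)(3/4)=\delta\,(e^{3/4}-1)>0 .
$$

By right continuity, the constraint fails on an interval, however fine the mesh.

**Example 3:** Fix $n$. Take $\gamma=1$, $T=\beta^2$, $f\equiv1$, and $g(t)=\beta/2+|t-m_i|$ on $I_i$, with $\bar L=0$ and $\bar M=1$. The nonnegative function

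$$
x(t)=\frac1\beta\Big(g(t)+k\int_0^te^{k(t-s)}g(s)\,ds\Big)
$$

solves $Ax=g$, and $A^*\varphi=f$. Hence $V(DSP)=G$, while $V_n=\beta(Q-1)/2$. As $\beta\to0$,

$$
V(DSP)-V_n=\frac\beta2\,(e^\beta-Q)+\langle g-g_n,\varphi\rangle\sim\frac{\beta^3}{4N}+\frac{\beta^3}{4N},\qquad \alpha_n\sim\theta_n\sim\frac{\beta^3}{2N}.
$$

So neither bound in Theorem 3 can be multiplied by an absolute constant smaller than $1$.
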